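# The Capacity of Off-Policy TD

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single target policy, Temporal Difference (TD) learning with function approximation can always be made stable and accurate by a suitable sampling distribution. Off-policy learning, however, aims to use one distribution for all policies and for control. We find, for every finite controlled Markov chain, the exact discount factor at which this stops being possible. It is $1/\rho$, where $2\log\rho$ is the Rényi capacity of order two of the channel from actions to states. If $\gamma\rho<1$, an explicit distribution makes TD and fitted value iteration converge for all features, rewards and policies, and the on-policy error bound holds with any number above $\gamma\rho$ and below one in place of $\gamma$. If $\gamma\rho>1$, there are features, computed by a finite memory of past states, for which every distribution fails: TD diverges for some policy, and the projected optimality equation has an arbitrarily bad solution although the optimal value function is representable. The threshold is not particular to TD. We determine the minimax error exponent of off-policy evaluation under the best sampling distribution, over all estimators, and it drops below $1/2$ exactly when $\gamma\rho>1$.

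## 1 Introduction

Linear TD converges to a near-best approximation when states are sampled on-policy [17], and can diverge otherwise [3]. Kolter [9] proposed treating the sampling distribution as a design variable. For a given target policy he found a convex set of distributions on which an error bound holds, and he suggested that the technique might extend to TD-based policy iteration. Emphatic and occupancy weightings [16, 7, 10] also restore the contraction for a given policy, and Roderick et al. [14] adapt Kolter's projection to offline Q-learning.

These weightings all depend on the target policy. One would like a single distribution that is valid for every policy and for the Bellman optimality operator. Such a distribution exists for optimal stopping [18]. Beyond that case there are sufficient conditions coupling the features to the distribution [12, 5, 11], and lower bounds for distributions chosen without knowing which member of a hard class of problems will be faced [20]. These results do not say which systems admit a valid distribution.

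In this paper we show that the deciding quantity is the amount of information that the actions can put into the state trajectory. When this capacity is below $2\log(1/\gamma)$, we construct a valid distribution. When it is above, we use a channel code for the given dynamics to build features that defeat every distribution, including those chosen with full knowledge of the dynamics and features. We then show that the same threshold governs the rate of estimation for all algorithms.

Several ingredients come from earlier work. For memoryless channels our capacity is that of Sibson [15] and Arimoto [1], and Lemma 2 is a version for controlled chains of coding above capacity [6]. The Shannon capacity from actions to states has been studied as *empowerment* [8]. Hiding a direction that only one poorly sampled region can correct is an idea from the lower bounds in [19, 20].

## 2 Preliminaries and Background

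A controlled chain $M=(S,\mathcal A,P)$ has finite state and action sets and transition probabilities $P(y|x,a)$. These may sum to less than one, to allow termination. Fix $\gamma\in(0,1)$. Write $P_a$ and $P_\pi$ for the transition matrices of an action and of a stationary, possibly randomized, policy. Given rewards $R(x,a)$, the operators

$$TV=\max_a\,(R_a+\gamma P_aV),\qquad T_\pi V=R_\pi+\gamma P_\pi V$$

have fixed points $V^\star$ and $V^\pi$.

Let $\Phi$ be a feature matrix of full column rank. We identify a distribution $d$ with $D=\operatorname{diag}(d)$. We always require $\Sigma=\Phi^TD\Phi$ to be invertible, so that the projection $\Pi_D=\Phi\Sigma^{-1}\Phi^TD$ exists. For $H=T$ or $H=T_\pi$, fitted iteration and the mean dynamics of TD are

$$V\leftarrow\Pi_DHV,\qquad\qquad \dot w=\Phi^TD(H\Phi w-\Phi w).\tag{1}$$

Convergence and divergence below refer to these expected updates.

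### 2.1 Error bounds for a single policy

**Theorem 1.** *(Tsitsiklis and Van Roy [17, 18]) If $P_\pi$ is stochastic and irreducible with stationary distribution $D$, then $\Pi_DT_\pi$ has a unique fixed point $\hat V$, and*

$$\|\hat V-V^\pi\|_D\le\frac{1}{\sqrt{1-\gamma^2}}\,\|\Pi_DV^\pi-V^\pi\|_D.$$

This guarantee is unaffected if the features depend on additional observations or on a memory of earlier states, since one can enlarge the state. We ask for the same uniformity in the controlled case.

An *extension* of $M$ is a finite controlled chain $(\tilde S,\mathcal A,\tilde P)$ with a map $\iota:\tilde S\to S$ such that

$$\tilde P(\tilde y|\tilde x,a)=P(\iota\tilde y\,|\,\iota\tilde x,a)\,U(\tilde y|\tilde x),$$

where $U(\cdot|\tilde x)$ is a probability distribution on each set $\iota^{-1}(y)$. Thus $M$ evolves as before, and a memory is updated after each transition. The memory does not influence $M$, and it learns about actions only through the states they produce. Every chain is an extension of itself.

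## 3 A two-state example

We add a small amount of control to the chain in Kolter's counterexample.

**Example 1.** *Let $S=\mathcal A=\{1,2\}$ and $\gamma=0.99$. From either state, action $a$ leads to state $a$ with probability $(1+\epsilon)/2$, and to the other state otherwise.*

Take a function $f$ on any extension. At a given state, let $f_1$ and $f_2$ be its expected next values, conditional on $M$ moving to $1$ or to $2$. Then

$$\max_a|\tilde P_af|=\frac{|f_1+f_2|}{2}+\epsilon\,\frac{|f_1-f_2|}{2}\le\sqrt{1+\epsilon^2}\,\sqrt{\frac{f_1^2+f_2^2}{2}}.$$

Square this and average over a stationary distribution for uniformly random actions. We find that $T$ is a contraction if $\gamma\sqrt{1+\epsilon^2}<1$, that is, if $\epsilon<0.1424\ldots$

This argument ignores the features, so one might expect a distribution tailored to them to tolerate a larger $\epsilon$. Theorem 3 shows that it cannot. At $\epsilon=0.143$ there are features for which no distribution works.

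## 4 A capacity characterization of valid off-policy distributions

For $p\ge2$ let $\alpha=p/(p-1)$. For a stationary randomized policy $\sigma$ on $M$, define

$$W_\sigma(x,y)=\Big(\sum_a\sigma(a|x)P(y|x,a)^\alpha\Big)^{1/\alpha},\qquad \rho_p=\max_\sigma\operatorname{spr}(W_\sigma),\tag{2}$$

where $\operatorname{spr}$ is the spectral radius. We call $p\log\rho_p$ the *capacity of order $\alpha$*, and write $\rho=\rho_2$. Other values of $p$ are needed only in Section 5.

**Theorem 2.** *Suppose $\gamma\rho<1$, and let $\rho<\lambda<1/\gamma$. Every extension of $M$ has a distribution $D$ of full support with the following property. For all features, all rewards, and $H=T$ or any $H=T_\pi$, the operator $\Pi_DH$ has a unique fixed point $\hat V$. Both methods in (1) converge to it from every initial point. If $V$ is the fixed point of $H$, then*

$$\|\hat V-V\|_D\le\frac{1}{\sqrt{1-\gamma^2\lambda^2}}\,\|\Pi_DV-V\|_D.\tag{3}$$

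**Theorem 3.** *Suppose $\gamma\rho>1$, and let $C>0$. There are an extension of $M$ with deterministic memory, features $\Phi$, and rewards $R$ in $[-1,0]$ with $V^\star=0$, such that the following hold for every distribution $D$.*

*(a) For some deterministic policy $\pi$, both methods in (1) with $H=T_\pi$ diverge exponentially from almost every initial point, whatever the rewards.*

*(b) Among policies and rewards with $\|V^\pi\|_\infty\le1$ and a unique TD fixed point $\hat V$, the error $\|\hat V-V^\pi\|_D$ is unbounded.*

*(c) For the rewards $R$, the operator $\Pi_DT$ has a fixed point $\hat V$ with $\|\hat V-V^\star\|_\infty\ge C$. Fitted value iteration started near $\hat V$ has error at least $C$ at every iteration.*

In (c) the approximation error is zero and $D$ may depend on the rewards. So no bound of the form (3) holds for all fixed points, with any constant.

Some special cases show how the threshold depends on the dynamics.

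- **No control, or optimal stopping.** Every $W_\sigma$ is entrywise at most one substochastic matrix. Hence $\rho\le1$, and every discount factor is allowed, as in [17, 18].
- **Recurrent control.** Suppose there is no termination, all states communicate, and some transition probability depends on the action. For uniform $\sigma$, Jensen's inequality gives $W_\sigma\ge P_\sigma$, strictly in some entry. Since $P_\sigma$ is irreducible, $\rho>1$. Every such system has a critical discount factor below one.
- **Deterministic dynamics.** Here $W_\sigma$ is the entrywise square root of $P_\sigma$. By Cauchy–Schwarz over paths, $\rho^2$ is at most the spectral radius of the transition graph. The maximum-entropy walk on a component of largest spectral radius attains this value. The capacity is the topological entropy.
- **Example 1.** Row sums of $W_\sigma$ are largest for uniform $\sigma$, by concavity and symmetry. So $\rho=\sqrt{1+\epsilon^2}$.

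### 4.1 Constructing the distribution

Write $\|f\|_{p,d}^p=\sum_xd(x)|f(x)|^p$. The following lemma is a Schur test that treats all actions at once.

**Lemma 1.** *Let $\lambda>\rho_p$. There is $c>0$ such that, for every extension and every distribution $\nu$ on its states, some distribution $d\ge c\nu$ satisfies*

$$\big\|\max_a|\tilde P_af|\big\|_{p,d}\le\lambda\|f\|_{p,d}\quad\text{for all }f.\tag{4}$$

*Proof.* The vector $g_\sigma=(I-W_\sigma/\lambda)^{-1}\mathbf 1\ge\mathbf 1$ is continuous in $\sigma$. Choose $\sigma$ to maximize $\mathbf 1^Tg_\sigma$, and write $W=W_\sigma$ and $g=g_\sigma$. For any $\sigma'$,

$$g_{\sigma'}-g=\lambda^{-1}(I-W_{\sigma'}/\lambda)^{-1}(W_{\sigma'}-W)g.$$

If changing only $\sigma(\cdot|x)$ could increase $(W_\sigma g)(x)$, the right side would be nonnegative and nonzero, a contradiction. So $\sigma(\cdot|x)$ maximizes that quantity.

Now mix $\sigma(\cdot|x)$ with a mass $\varepsilon$ on an action $a$. If $P(y|x,a)>0=W(x,y)$ for some $y$, this gains order $\varepsilon^{1/\alpha}$ and loses $O(\varepsilon)$, which is impossible. We may therefore omit terms with $W(x,y)=0$. The derivative at $\varepsilon=0$ is nonpositive, which gives

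$$\sum_yP(y|x,a)^\alpha\,W(x,y)^{1-\alpha}g(y)\le(Wg)(x)\le\lambda g(x)\quad\text{for all }x,a.\tag{5}$$

On an extension, put $\tilde W(\tilde x,\tilde y)=W(\iota\tilde x,\iota\tilde y)U(\tilde y|\tilde x)$ and $\tilde g=g\circ\iota$. Both (5) and the identity $g=\mathbf 1+Wg/\lambda$ carry over, so we drop the tildes. By Hölder's inequality and (5),

$$\max_a|P_af(x)|^p\le(\lambda g(x))^{p-1}\sum_yW(x,y)\,g(y)^{1-p}|f(y)|^p.\tag{6}$$

Let $h^T=\nu^T\sum_{k\ge0}(W/\lambda)^k$. The identity for $g$ shows that the series converges, with $h^T\mathbf 1\le\max g$. Also $h\ge\nu$ and $h^TW\le\lambda h^T$. Define

$$d(x)\propto h(x)\,g(x)^{1-p}.$$

Multiplying (6) by $h(x)g(x)^{1-p}$ and summing gives (4). The normalizing constant is at most $\max g$, so $c=(\max g)^{-p}$ works. $\square$

*Proof of Theorem 2.* Apply Lemma 1 with $p=2$ and uniform $\nu$. By (4), $H$ is a $\gamma\lambda$-contraction in $\|\cdot\|_D$, and so is $\Pi_DH$. The rest follows [17, 18]. Orthogonality gives

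$$\|\hat V-V\|_D^2=\|\Pi_DH\hat V-\Pi_DHV\|_D^2+\|\Pi_DV-V\|_D^2,$$

which implies (3). If $\hat V=\Phi\hat w$, then along the TD dynamics

$$\tfrac12\tfrac{d}{dt}\|w-\hat w\|_2^2\le-(1-\gamma\lambda)\|\Phi(w-\hat w)\|_D^2.\qquad\square$$

Like Kolter's condition, (4) defines a convex set of distributions. Sampling from the one we constructed does not require enumerating the extension, because $W$ and $g$ are computed on $M$. Start from the law proportional to $\nu g$, and run the substochastic kernel $W(x,y)g(y)/(\lambda g(x))$, updating the memory, until it terminates. The last state has law proportional to $h$. Accepting it with probability $1/g$ gives a sample from $D$.

The operator $T$ requires a model. For systems driven through a noisy actuator, the same condition also covers ordinary Q-learning.

**Corollary 1.** *Suppose $P(y|x,a)=P(y|a)$ and $\gamma\rho<1$. Every extension has a distribution $D$ with the following property. If $Q(x,a)=\phi(x)^Tw_a$, states are drawn from $D$, and actions are uniform, then fitted Q-iteration and the mean dynamics of Q-learning converge to a unique fixed point, for all features and rewards.*

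*Proof.* Take $p=2$, uniform $\nu$ and $\rho<\lambda<1/\gamma$ in Lemma 1. All rows solve the same maximization, so $g$ is constant and we may take $W(x,y)=W(y)$. By (5), $\sum_yP(y|a)^2/W(y)\le\sum_yW(y)\le\rho$. For small $\varepsilon>0$, the positive definite matrix

$$\Gamma_{aa'}=\lambda\sum_y\frac{P(y|a)P(y|a')}{W(y)}+\varepsilon\,1\{a=a'\}$$

therefore has diagonal entries at most $\lambda^2$. Put $|v|_\Gamma^2=v^T\Gamma^{-1}v$. By Cauchy–Schwarz, $\max_a|v_a|\le\lambda|v|_\Gamma$, and any vector of the form $v_a=\sum_yP(y|a)z_y$ satisfies $|v|_\Gamma^2\le\lambda^{-1}\sum_yW(y)z_y^2$.

Jensen's inequality and $d^T\tilde W\le\lambda d^T$ now give $\sum_xd(x)\,|(\tilde P_af(x))_a|_\Gamma^2\le\|f\|_D^2$. So the optimality operator on Q-functions is a $\gamma\lambda$-contraction in the Hilbert norm $(\sum_xd(x)|Q(x,\cdot)|_\Gamma^2)^{1/2}$. Applying $\Pi_D$ to each action is an orthogonal projection in this norm. The proof of Theorem 2 applies, with Lyapunov function $\sum_{a,a'}(\Gamma^{-1})_{aa'}(w_a-\hat w_a)^T(w_{a'}-\hat w_{a'})$. $\square$

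For this architecture and sampling of actions, the sufficient condition of [5] forces $\gamma^2|\mathcal A|<1$. Corollary 1 covers Example 1 at $\gamma=0.99$ whenever $\epsilon\le0.142$.

### 4.2 Sending messages through the dynamics

The proof of Theorem 3 has two ingredients. The first lets the controller select one of $n$ outcomes in $L$ steps, with success probability about $\rho^L/\sqrt n$. The second is a feature space on those outcomes in which every weighted projection amplifies some signal by almost $\sqrt n$. Feeding one into the other gives a gain of about $(\gamma\rho)^L$.

In this subsection, policies choose actions deterministically from the path so far. A *loop* at $o$ is a path from $o$ to $o$, and $\Pr_\pi$ denotes probability starting from $o$. For a matrix $W$ and a path $\omega$, let $W(\omega)$ be the product of the entries along $\omega$.

**Lemma 2.** *Let $1<\rho_-<\rho_p<\rho_+$. There is a state $o$ such that, for infinitely many $L$, there are disjoint sets $E_1,\dots,E_n$ of $L$-step loops at $o$, with $n$ a power of four, satisfying:*

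*(i) $\max_\pi\Pr_\pi(E_j)\ge\rho_-^L\,n^{-1/p}$ for every $j$;*

*(ii) if $p=2$, then $\sum_j\Pr_\pi(E_j)^2\le\rho_+^{2L}/n$ for every $\pi$.*

*Proof.* Let $\sigma$ attain the maximum in (2). By the Perron–Frobenius theorem, some $o$ has $\limsup_LW_\sigma^L(o,o)^{1/L}=\rho_p$. We take $L$ large along a sequence attaining this limit.

Draw a random policy $\pi$ by choosing an independent action from $\sigma(\cdot|x)$ for each time and each state $x$. For a fixed loop $\omega$, the random variable $Z=\Pr_\pi(\omega)$ has $\|Z\|_\alpha=W_\sigma(\omega)$. Each of its values has probability at least $2^{-m_0}$, for an integer $m_0=O(L)$ independent of $\omega$.

Let $z_m$ be the largest number such that $Z\ge z_m$ with probability at least $2^{-m}$. Then

$$Z\le z_0+\sum_{m=1}^{m_0}z_m1\{Z>z_{m-1}\},\qquad\text{so}\qquad\|Z\|_\alpha\le2\sum_{m=0}^{m_0}2^{-m/\alpha}z_m.$$

The maximum of $2^m$ independent copies of $Z$ has mean at least $z_m/2$. Summing over loops, we obtain an $m$ and policies $\pi_1,\dots,\pi_{2^m}$ with

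$$\sum_\omega\max_j\Pr\nolimits_{\pi_j}(\omega)\ge\Theta\,2^{m/\alpha},\qquad\Theta=\frac{W_\sigma^L(o,o)}{4(m_0+1)}.$$

Assign each loop to a set $E_j$ whose index attains the maximum. Order the indices so that $v_j=\Pr_{\pi_j}(E_j)$ is nonincreasing. Since $\sum_{r\le2^m}r^{-1/p}\le2\cdot2^{m/\alpha}$, some $r$ has $v_r\ge\Theta r^{-1/p}/2$. As $\Theta\to\infty$, we have $r\ge2$.

Let $n$ be the power of four in $(r/8,r/2]$. Each of the first $r$ sets has $v_j\ge\Theta n^{-1/p}/6$. So for large $L$, any $n$ of them satisfy (i).

For (ii), take $W$ and $g$ from the proof of Lemma 1 with $\lambda=\rho_+$. Iterate (5) for $L$ steps and restrict to loops, so that $g$ cancels. For every $\pi$ this gives

$$\sum_\omega W(\omega)\le\rho_+^L,\qquad\sum_\omega\frac{\Pr_\pi(\omega)^2}{W(\omega)}\le\rho_+^L.$$

Among the first $r\ge2n$ sets, keep the $n$ of least $W$-mass. Each has mass at most $\rho_+^L/n$. Cauchy–Schwarz within each set gives (ii). $\square$

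### 4.3 A tile coding that amplifies under every distribution

Let $s$ be a power of two, and call the plane $J=\mathbb F_s^2$ the *board*. Choose $b\le s$ slopes. Let $\mathcal F\subset\mathbb R^J$ be spanned by the indicators of the $bs$ lines with those slopes. It contains the constants. Let $c_j$ be the indicator of the union of the $b$ such lines through $j$, let $e_j$ be the indicator of $j$, and put $\eta=b/s$.

**Lemma 3.** *Let $\Pi$ be the projection onto $\mathcal F$ for any nonnegative weights $d$ under which it is defined, and let $j$ have the least weight. Then*

$$u:=\Pi c_j=(b-1)e_j+c_j-\xi,\qquad\text{where }\ \|\xi\|_2\le b\sqrt\eta\ \text{ and }\ \|\xi\|_\infty\le b\eta.$$

*Proof.* The space $\mathcal F$ is translation invariant. Its unweighted orthogonal projector therefore has constant diagonal, equal to $\dim\mathcal F/s^2\le\eta$. Hence $\|f\|_\infty\le\sqrt\eta\,\|f\|_2$ on $\mathcal F$.

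Put $f=\Pi e_j$. If $d_j=0$ then $f=0$. Otherwise

$$d_j\|f\|_2^2\le\sum_id_if_i^2=d_jf_j\le d_j\sqrt\eta\,\|f\|_2.$$

Thus $\|f\|_2\le\sqrt\eta$ and $\|f\|_\infty\le\eta$. The indicators of the $b$ lines through $j$ sum to $c_j+(b-1)e_j$, so this vector lies in $\mathcal F$. The claim follows with $\xi=(b-1)f$. $\square$

### 4.4 Proof of Theorem 3

Choose $\rho_-<\rho<\rho_+$ so close to $\rho$ that

$$(\rho_+/\rho_-)^2<\min\{\gamma\rho_-,\,1/\gamma\}.\tag{7}$$

Let $o$ be the state given by Lemma 2 with $p=2$.

**A loop with a switch.** There is a loop $\omega_0$ at $o$ in which each transition is possible under some action, and some transition $x\to y$ has

$$P_{\min}:=\min_aP(y|x,a)<P_{\max}:=\max_aP(y|x,a).$$

Otherwise the probabilities of loops at $o$ would not depend on the policy, and Lemma 2(i) would give $1\ge\sum_j\Pr(E_j)\ge\rho_-^L\sqrt n>1$.

Mark one occurrence of that transition. Let $\chi_1$ and $\chi_2$ be the products of $\gamma\max_aP(\cdot|\cdot,a)$ over the transitions before and after the mark. Put

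$$\theta=\frac1{\gamma(P_{\max}-P_{\min})\chi_2},\qquad\beta_0=\chi_1\gamma P_{\min}\chi_2,\qquad\beta_1=\chi_1/\theta.$$

Then $\beta_1>0$ and $\beta_0+\beta_1\le1$. By appending unmarked copies of the loop to $\omega_0$, we may assume $\theta\ge C$. Let $\ell$ be the resulting length of $\omega_0$. These quantities are now fixed, independently of $L$.

**The extension.** Take $L$ large and $E_1,\dots,E_n$ from Lemma 2. Put

$$s=\sqrt n,\qquad\mu_\pm=(\gamma\rho_\pm)^L/s,\qquad b=\lceil L/\mu_-\rceil.$$

Lemma 2(i) gives $\mu_-\le\gamma^L$. Hence $b\to\infty$ and $\eta\le2L(\gamma\rho_-)^{-L}\to0$. Identify $\{1,\dots,n\}$ with the board $J$.

The extension has a *board state* over $o$ for each $i\in J$. After leaving it, the memory stores $i$ and the path followed. If the path completes a loop of $E_j$ followed by $\omega_0$, the process enters board state $j$. The stored proper initial segments of such paths are the *interior states*. Once the path is not such an initial segment, the memory becomes *dead* and stays so. There is one dead state over each state of $M$. Every passage from the board back to the board takes $\tau=L+\ell$ steps.

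The features are a basis of $\mathcal F$, extended by zero off the board, together with the indicator of each interior state. For every $D$, the projection $\Pi_D$ is then the identity on interior states, zero on dead states, and a weighted projection $\Pi$ onto $\mathcal F$ on the board.

An interior state is an *$(i,j)$-switch* if it stores $i$, its first $L$ steps lie in $E_j$, and the marked transition comes next. At such a state, actions with $P(y|x,a)>P_{\min}$ receive reward $-\kappa_{ij}$, where

$$\kappa_{ij}=\tfrac12\ \text{ if }c_j(i)=1,\qquad\kappa_{ij}=1\ \text{ otherwise}.$$

All other rewards are zero. Every state has an action with reward zero, so $V^\star=0$.

**Basic estimates.** For $f\in\mathbb R^J$, define

$$G(f)=\gamma^L\max_\pi\sum_k\Pr\nolimits_\pi(E_k)f_k.$$

This function is monotone, convex and positively homogeneous. It satisfies

$$|G(f)-G(f')|\le G(|f-f'|),\qquad G(|f|)\le\min\{\gamma^L\|f\|_\infty,\ \mu_+\|f\|_2\},$$

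where the last bound uses Lemma 2(ii).

Now fix any $D$, and take $j$ and $u$ from Lemma 3. Let $\mu=G(e_j)$, so that $\mu_-\le\mu\le\mu_+$. All limits below are as $L\to\infty$ and are uniform in $D$ and $j$, so one choice of $L$ will serve for all $D$. By (7),

$$\begin{aligned}
b\mu&\ge L\to\infty, & b\mu^2&\le2L(\rho_+/\rho_-)^{2L}\gamma^L\to0,\\
b\mu\eta&\le4L^2(\rho_+/\rho_-)^L(\gamma\rho_-)^{-L}\to0,\qquad & \eta\,\mu_+^2/\mu^2&\le2L(\rho_+/\rho_-)^{2L}(\gamma\rho_-)^{-L}\to0.
\end{aligned}\tag{8}$$

Write $f^\circ$ for $f$ with coordinate $j$ set to zero. Lemma 3 and (8) give

$$u_j=b(1+o(1)),\qquad\|u^\circ\|_\infty\le1+b\eta,\qquad G(|u^\circ|)\le\gamma^L+\mu_+b\sqrt\eta=o(b\mu).\tag{9}$$

**Parts (a) and (b).** For $t\in[0,1]$, define a stationary policy $\pi^t$ on the extension as follows.

- For $L$ steps after leaving the board, follow a policy attaining $G(e_j)$.
- At an $(i,j)$-switch with $c_j(i)=1$, use an action attaining $P_{\max}$ with probability $t$, and one attaining $P_{\min}$ otherwise.
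- At every other switch, use an action attaining $P_{\min}$.
- Elsewhere on $\omega_0$, maximize the probability of its next transition.
- At dead states, use a fixed action.

With zero rewards, $\tau$ backups of a board vector $q$ under $\pi^t$ give $(\zeta^Tq)\mathbf 1+t\beta_1\mu\,q_jc_j$. Here $\zeta_k=\beta_0\gamma^L\Pr(E_k)$, with the probability taken under the first-stage policy, so $\|\zeta\|_1\le\gamma^L$. After projection, the map on board vectors is

$$\Psi_t=\mathbf 1\zeta^T+t\beta_1\mu\,ue_j^T.$$

Let $A_t=\Phi^TD(I-\gamma P_{\pi^t})\Phi$. The matrix $\Sigma^{-1}A_t$ represents $I-\gamma\Pi_DP_{\pi^t}$ on the feature space. Transitions among interior states form a nilpotent block, and the range of $\Psi_t$ lies in $\mathcal F$. Taking a Schur complement therefore gives

$$\frac{\det A_t}{\det\Sigma}=\det(I-\Psi_t)=(1-\zeta^T\mathbf 1)(1-t\beta_1\mu u_j)-t\beta_1\mu\,\zeta^Tu.$$

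This is affine in $t$. By (9) it equals $1-o(1)-t\beta_1b\mu(1+o(1))$. For large $L$ it is positive at $t=0$ and negative at $t=1$.

Thus $A_1$ has a negative real eigenvalue, and $\gamma\Pi_DP_{\pi^1}$ has a real eigenvalue greater than one. Each method in (1) is affine under $\pi^1$. Pairing with a left eigenvector shows that it diverges exponentially from every point outside a hyperplane. This proves (a).

The determinant has a single zero $t_0\in(0,1)$, and $\|A_t^{-1}\|\to\infty$ as $t\to t_0$. For a unit vector $z$, take the action-independent reward $\Phi\Sigma^{-1}z$. Its value function is bounded uniformly in $t$ and $z$, while its TD fixed point is $\Phi A_t^{-1}z$. Choose $z$ to attain $\|A_t^{-1}\|$, and rescale the rewards by a fixed constant. This proves (b).

**Part (c).** Suppose the board value at the end of $\omega_0$ is $v$ and the switch has cost $\kappa$. Let $\psi_\kappa(v)$ be the optimal value at the start of $\omega_0$, with dead states worth zero. For $v\le0$ it lies in $[v,0]$ and does not depend on $\kappa$. For $v\ge0$,

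$$\psi_\kappa(v)=\beta_0v+\beta_1(v-\kappa\theta)_+.$$

Put $\Delta=\beta_1\theta/2$. We use three consequences:

- $|\psi_\kappa(v)|\le|v|$ for all $v$.
- $\psi_{1/2}(v)=\psi_1(v)$ for $v\le\theta/2$.
- $\psi_{1/2}(v)=\psi_1(v)+\Delta$ and $\psi_1(v)\ge\beta_1v/2$ for $v\ge2\theta$.

In $\tau$ steps, fitted value iteration replaces the board vector $q$ by

$$\Psi(q)=\Pi h,\qquad h_i=G\big((\psi_{\kappa_{ik}}(q_k))_{k\in J}\big).$$

This formula defines a continuous map $\mathbb R^J\to\mathcal F$. Let $B=b\mu\Delta$. By (8), $B\to\infty$ and $\mu B\to0$. Take $L$ large enough that $B\ge8\theta$, and consider the nonempty compact convex set

$$\mathcal K=\Big\{q\in\mathbb R^J:\ \tfrac B4\le q_j\le2B,\quad\|q^\circ\|_\infty\le\tfrac\theta2,\quad G(|q^\circ|)\le\tfrac{\beta_1\mu B}{32}\Big\}.$$

We show that $\Psi$ maps $\mathcal K$ into its interior.

Let $q\in\mathcal K$ and $f_k=\psi_1(q_k)$. The cost matters only in coordinate $j$, so $h_i=G(f+c_j(i)\Delta e_j)$. Since $c_j$ takes only the values zero and one, we obtain the exact formula

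$$\Psi(q)=G(f)\mathbf 1+\delta u,\qquad\delta=G(f+\Delta e_j)-G(f).$$

We have $\delta\le\mu\Delta$. For a lower bound, use convexity of $G$ in coordinate $j$, together with $f_j\ge\beta_1B/8$:

$$\frac\delta\Delta\ge\frac{G(f)-G(f^\circ)}{f_j}\ge\mu-\frac{2G(|f^\circ|)}{f_j}\ge\frac\mu2.$$

Also $|G(f)|\le\mu f_j+G(|f^\circ|)\le3\mu B$. Now (8) and (9) give

$$\begin{aligned}
(\tfrac12-o(1))B\le\Psi(q)_j&\le(1+o(1))B,\\
\|\Psi(q)^\circ\|_\infty&\le3\mu B+\mu\Delta(1+b\eta)=o(1),\\
G(|\Psi(q)^\circ|)&\le3\gamma^L\mu B+\mu\Delta\cdot o(b\mu)=o(\mu B).
\end{aligned}$$

For large $L$, all the inequalities defining $\mathcal K$ therefore hold strictly at $\Psi(q)$.

By Brouwer's theorem, $\Psi$ has a fixed point in $\mathcal K$. It lies in $\mathcal F$ and in the interior of $\mathcal K$. Backward induction over the interior states extends it to a fixed point $\hat V$ of $\Pi_DT$, with $\hat V(j)\ge2\theta\ge C$.

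If fitted value iteration starts close enough to $\hat V$, its first $\tau$ board vectors lie in $\mathcal K$ by continuity. All later ones do too, because $\Psi(\mathcal K)\subset\mathcal K$. This proves (c). $\square$

The policy $\pi^{t_0}$ also defeats every estimator that sees the data only through $\Sigma$, $A_{t_0}$ and $\Phi^TDR$, a failure mode studied in [13]. For nonzero $v\in\ker A_{t_0}$, the rewards $0$ and $(I-\gamma P_{\pi^{t_0}})\Phi v$ give the same three statistics. Their value functions, $0$ and $\Phi v$, are different and both representable.

## 5 Estimation from samples

We now show that the threshold concerns all estimators. A learner is given an extension, including its transition probabilities, and a start state $x_0$. It chooses a distribution over state-action pairs and receives $N$ independent draws. Each draw comes with a reward in $\{-1,1\}$ of unknown mean $R(x,a)$. The learner is then given a policy $\pi$ and outputs an estimate $\hat v$ of $V^\pi(x_0)$. Define

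$$\mathcal E_N=\sup_{\text{extension},\,x_0}\ \inf_{\text{distribution},\,\hat v}\ \sup_{\pi,\,R}\ \mathbf E\,|\hat v-V^\pi(x_0)|.$$

**Theorem 4.** *The number $p^\star=\inf\{p\ge2:\gamma\rho_p<1\}$ is finite, and*

$$\mathcal E_N=N^{-1/p^\star+o(1)}.$$

*Moreover, $p^\star>2$ if and only if $\gamma\rho>1$. If $\gamma\rho<1$, then $\mathcal E_N=\Theta(N^{-1/2})$.*

*Proof.* Let $p>p_0\ge2$ and $\vartheta=p_0/p$. By Hölder's inequality, each entry of the matrix (2) for $p$ is at most $P_\sigma(x,y)^{1-\vartheta}$ times the $\vartheta$th power of the entry for $p_0$. Hölder's inequality over paths then gives $\rho_p\le\rho_{p_0}^{\vartheta}$.

It follows that $p^\star$ is finite, and that $\gamma\rho_{p_0}\le1$ implies $\gamma\rho_p<1$. Hence $\gamma\rho_p<1$ for $p>p^\star$, and $\gamma\rho_p>1$ for $2\le p<p^\star$. Since $\rho_p$ is continuous in $p$, we have $p^\star>2$ exactly when $\gamma\rho>1$.

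*Upper bound.* Suppose $\gamma\rho_p<1$. Apply Lemma 1 with $\rho_p<\lambda<1/\gamma$ and with $\nu$ the point mass at $x_0$. Sample states from $d$ and actions uniformly. By (4), for every real-valued $R$,

$$|V^\pi(x_0)|\le c^{-1/p}\|V^\pi\|_{p,d}\le\frac{(|\mathcal A|/c)^{1/p}}{1-\gamma\lambda}\big(\mathbf E|R(x,a)|^p\big)^{1/p}.$$

By duality, $V^\pi(x_0)=\mathbf E[\zeta_\pi(x,a)R(x,a)]$ for a known function $\zeta_\pi$ whose $\alpha$th moment is bounded uniformly over extensions and policies. Let $\hat v$ be the sample mean of $\zeta_\pi$ times the observed reward.

For independent centered variables and $1\le\alpha\le2$, the von Bahr–Esseen inequality [2] states that $\mathbf E|\sum_iX_i|^\alpha\le2\sum_i\mathbf E|X_i|^\alpha$. It gives $\mathcal E_N=O(N^{1/\alpha-1})=O(N^{-1/p})$.

*Lower bound.* The constant mean rewards $\pm1/(4\sqrt N)$ produce data laws at total variation distance at most $1/2$, and values at least $1/(2\sqrt N)$ apart. So $\mathcal E_N=\Omega(N^{-1/2})$ always.

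Now suppose $\gamma\rho_p>1$. Fix one family $E_1,\dots,E_n$ from Lemma 2 with $\rho_-=1/\gamma$. Necessarily $n>1$. Let $m$ be least with $n^m\ge2N$. Concatenation gives $n^m$ disjoint sets of loops of length $mL$, each of which some policy follows with probability at least $\gamma^{-mL}n^{-m/p}$.

Use the extension that records the first $mL$ steps from $o$ and then becomes dead. For any sampling distribution, one of the $n^m$ corresponding sets of final states has mass at most $1/(2N)$. With probability at least $1/2$, no sample falls in it.

Give that set reward $+1$ or $-1$, and give all other states mean reward zero. A suitable policy then has value $\pm v$, with $v\ge n^{-m/p}\ge(2nN)^{-1/p}$. When the set is missed, the data have the same law in both cases. So the expected error is at least $v/2$ in one of them, and $\mathcal E_N=\Omega(N^{-1/p})$.

Letting $p$ approach $p^\star$ in these bounds completes the proof. $\square$

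For deterministic dynamics with $k$ distinct successors at each state, $\rho_p=k^{1/p}$, and the exponent is $\min\{1/2,\log(1/\gamma)/\log k\}$. Bubeck and Munos [4] found this exponent for the related problem of open-loop planning. Theorem 4 identifies what replaces the branching factor in off-policy evaluation with noisy dynamics.

## 6 Conclusion

We have shown that the capacity of a controlled system determines how far a fixed sampling distribution can repair TD. Below the threshold, one distribution gives on-policy-style guarantees for every policy and for control. Above it, some features defeat every distribution, and no estimator evaluates all policies at the parametric rate uniformly over extensions.

Theorems 2 and 3 leave open the boundary case $\gamma\rho=1$. For the optimality operator, our converse produces a spurious fixed point whose neighborhood traps the iteration. We have not shown that the iterates can be forced to infinity for every system above capacity. Finally, the bad features are a worst case and use a large memory. It remains open how much memory is needed as $\gamma\rho$ approaches one.
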